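# The Undirected Spanning Tree Polynomial Is a Rational Product Flow of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rational product flow is the quotient of the path sums of two directed acyclic graphs. Yianilos introduced such quotients to describe conditional estimation, where the second graph normalizes the first. We ask whether the second graph also adds computational power: can a polynomial that needs an exponentially large graph be the exact quotient of two small ones?

Our main result is that the spanning tree polynomial of every connected undirected graph is a rational product flow of polynomial size, whose edge weights are variables and nonnegative constants. For the complete graph on $n$ vertices, a single flow is known to require size $2^{\Omega(\sqrt n)}$. The result strengthens the undirected case of a theorem of Fomin, Grigoriev and Koshevoy from general subtraction-free circuits to a quotient of two monotone branching programs. In particular, one division, polynomial degree and depth $O(\log^2 n)$ suffice.

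**Keywords:** product flow, monotone algebraic branching program, subtraction-free complexity, matrix-tree theorem, electrical network.

## 1 Introduction

Consider a directed acyclic graph (DAG) with one source and one sink, in which every edge is weighted by a variable or by a nonnegative rational constant. Multiplying weights along each source-sink path and summing over paths gives a polynomial, the *value* of the DAG. Following Yianilos [15] we call this a *simple product flow*. In complexity theory it is a monotone algebraic branching program. A *rational product flow* is a pair of simple ones with values $N$ and $D\neq0$, and its value is $N/D$. In both cases the *size* is the number of edges.

The decomposition theorem of [15] extends Baum-Welch reestimation to every rational product flow, so it is natural to ask which functions have small ones. In the examples of [15] the two graphs describe a labeled and an unlabeled model. The definition also allows $D$ to be an artificial factor that divides $N$ exactly. Can such a factor make a hard polynomial easy?

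We test this on the spanning tree polynomial of a connected undirected graph $H$ with $n$ vertices,

$$T_H(x)=\sum_{\tau}\ \prod_{e\in\tau}x_e ,$$

where $\tau$ ranges over spanning trees. It is the normalizer of models whose hidden object is a tree [14]. Jukna and Seiwert [11] proved that a circuit using addition, multiplication and nonnegative constants needs $2^{\Omega(\sqrt n)}$ gates to compute $T_{K_n}$. The same bound therefore holds for simple product flows.

Theorem 1 is our main result. It gives simple product flows $N$ and $D\ne0$, of size polynomial in $n$, with $N=T_H\cdot D$. This is an identity of polynomials, so the ratios between the weights are unrestricted.

The proof treats $H$ as an electrical network and writes $T_H$ in terms of the Gram determinant of a basis of circulations. This determinant is unchanged when earlier basis vectors are added to later ones, so the basis can be orthogonalized approximately at no cost in exactness. Each approximation involves just one scale of resistance and can be obtained from a random walk that stops quickly. The determinant is then the product of its diagonal and a correction close to one. The difficulty is that numerical closeness does not suffice. Each inequality along the way must itself be witnessed by a small rational product flow.

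The closest earlier result is due to Fomin, Grigoriev and Koshevoy [4]. They compute the spanning tree polynomial, directed or undirected, with $O(n^3)$ additions, multiplications and divisions. Together with the lower bound of Jerrum and Snir [10], this shows that division can be exponentially powerful. Hertrich, Kober and Loho [7] recently extended the upper bound to regular matroids. These constructions eliminate vertices or elements one after another and reuse the quotients. Moving the divisions to the end, gate by gate, gives only an exponential bound on the degree and hence on the size of a flow. Even circuits of polylogarithmic depth would give only quasi-polynomial flows in this way. Hrubeš and Yehudayoff [9] study the opposite direction, proving lower bounds for monotone formulas with division and removing divisions of low degree.

Several of our ingredients are borrowed. Absorbing a small signed term into a large positive one is the idea of Hrubeš's $\epsilon$-sensitive computations [8], and has an earlier relative in [5]. Obtaining determinants from traces is the method of Csanky [3]. Restricting weights to a window around a bottleneck value [2] and working in the cycle space [12] are familiar from Laplacian algorithms. The network identities we use are classical [13]. Our contribution is a way to find the bottleneck scale and to orthogonalize without comparisons, with every error bound witnessed by a flow.

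## 2 Rational Representation

All objects below depend on $n$ and on auxiliary data such as a graph, vertices or indices. We call a family of rational functions *small* if one polynomial in $n$ bounds the size of a rational product flow for each member. Zero is small, and a nonzero small function is positive at positive arguments. We write

$$f\preceq g\ \text{ if } g-f \text{ is small},\qquad |f|\preceq g\ \text{ if } g+f \text{ and } g-f \text{ are small}.$$

The second notation does not refer to an actual absolute value.

Each lemma turns polynomial bounds in its hypotheses into a polynomial bound in its conclusion. The depth to which we nest the lemmas is independent of $n$, so the final bound is polynomial.

**Lemma 1** *Consider a DAG with polynomially many edges, weighted by rational functions $g_e$, and let $\mathrm{val}(g)$ be its value.*

*(a) If the $g_e$ are small, so is $\mathrm{val}(g)$.*

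*(b) If $|g_e|\preceq B_e$ for all $e$, then $|\mathrm{val}(g)|\preceq \mathrm{val}(B)$.*

**proof:** (a) Insert edges of weight 1 so that all source-sink paths have the same length $\ell$, as in [15]. Write all weights, including 1, over the product $D$ of their denominators. Replacing each edge by a flow for its numerator gives a flow for $D^\ell\,\mathrm{val}(g)$. Placing $\ell$ copies of the flow for $D$ in series gives the denominator.

(b) The functions $g_e^\pm=(B_e\pm g_e)/2$ are small. Take two copies of the vertex set, and let each edge stay in its copy with weight $g_e^+$ and change copies with weight $g_e^-$. The paths from the first source to the two sinks have total values $(\mathrm{val}(B)\pm\mathrm{val}(g))/2$. Apply (a). □

Thus sums and products of polynomially many small functions are small. So is the quotient of a small function by a nonzero one, and so is the result of substituting nonzero small functions for variables. The relations $\preceq$ may be chained, added, and multiplied by small functions. Bounds of the form $|f|\preceq g$ may be multiplied together. We use these rules without comment.

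**Lemma 2** *Let $E$ be a $\nu\times\nu$ matrix of rational functions, with $\nu$ polynomially bounded and $|\mathrm{tr}\,E^k|\preceq4^{-k}$ for $1\le k\le\nu$. Write $\det(I-zE)=\sum_j\chi_jz^j$. Then $\chi_0+\dots+\chi_j\succeq 2/3$ for every $j\le \nu$. In particular $\det(I-E)$ is small and nonzero.*

**proof:** We have $\chi_0=1$, and Newton's identities give

$$j\chi_j=-\sum_{k=1}^j \mathrm{tr}(E^k)\,\chi_{j-k}.$$

So $\chi_j$ is the value of the DAG on $0,\dots,j$ with weight $-\mathrm{tr}(E^{i'-i})/i'$ on each edge $i\to i'$, $i<i'$. With weights $4^{-(i'-i)}/i'$ the same DAG has value $4^{-j}$. Lemma 1(b) gives $|\chi_j|\preceq4^{-j}$, and $\sum_{j\ge1}4^{-j}=1/3$. □

**Lemma 3** *Let $Q$ be a $\nu\times\nu$ matrix, $\nu\le n$, with small entries and row sums $\preceq1-\sigma$. Here $\sigma\in(0,1)$ is a rational constant with $1/\sigma$ polynomially bounded. Then $(I-Q)^{-1}$ has small entries.*

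**proof:** For polynomially bounded $p$, the row sums of $Q^p$ are $\preceq(1-\sigma)^p$, because

$$(1-\sigma)^p\mathbf 1-Q^p\mathbf 1=\sum_{i<p}(1-\sigma)^{p-1-i}\,Q^i\big((1-\sigma)\mathbf 1-Q\mathbf 1\big).$$

Choose a polynomially bounded $K$ with $(1-\sigma)^K\le1/(4n)$, and put $E=Q^K$. Then $0\preceq \mathrm{tr}\,E^k\preceq n(4n)^{-k}\le4^{-k}$ for $1\le k\le\nu$, so Lemma 2 applies. By the Cayley-Hamilton theorem,

$$(I-Q)^{-1}=\frac{I+Q+\dots+Q^{K-1}}{\det(I-E)}\ \sum_{i<\nu}(\chi_0+\dots+\chi_{\nu-1-i})\,E^i ,$$

and every ingredient on the right is small. □

We now turn to networks. Let $H$ be a connected simple graph with $n\ge2$ vertices and $m$ edges. Give each edge a variable resistance $r_e$, and fix two distinct vertices $a,b$.

A *current* is an antisymmetric function $\theta_{uv}$ on adjacent pairs, with divergence $\mathrm{div}\,\theta(u)=\sum_v\theta_{uv}$. It is a *unit current* if $\mathrm{div}\,\theta=1_a-1_b$, and a *circulation* if $\mathrm{div}\,\theta=0$. Orient each edge $e=(u,v)$, and write $\theta_e=\theta_{uv}$ and $\nabla\varphi_e=\varphi(u)-\varphi(v)$. Then

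$$\sum_e\theta_e\nabla\varphi_e=\sum_u\varphi(u)\,\mathrm{div}\,\theta(u).\tag{1}$$

Lemma 3 does not apply to $H$ itself, since a random walk can be trapped for arbitrarily long by edges of tiny resistance. We therefore damp the network. Let $t$ be a new variable, and let $\varepsilon\in(0,1]$ be a rational constant with $1/\varepsilon$ polynomially bounded. Give the edges conductances $c_e$ and the vertices leaks $\kappa_w$, where

$$c_e=\frac1{t+r_e},\qquad \kappa_b=\frac1t,\qquad \kappa_w=\frac\varepsilon t\quad(w\ne b).$$

Let $L$ be the Laplacian of the conductances, $M=L+\mathrm{diag}(\kappa)$, and $G=M^{-1}$. Define

$$\varphi(u)=G_{au},\qquad \omega_e=c_e\nabla\varphi_e,\qquad \lambda=\sum_{w\ne b}\kappa_wG_{aw},$$

$$J^w_{uv}=c_{uv}\,(G_{au}G_{vw}-G_{av}G_{uw}).$$

Here $\omega$ results from injecting one unit at $a$. The current $\kappa_wJ^w$ is the part of it that leaks out at $w$, and $\lambda$ is the amount that fails to leave at $b$.

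**Lemma 4** *The entries of $G$ are small, with $G_{uw}\preceq G_{uu}$ and $G_{uw}\preceq1/\kappa_w$. Moreover:*

*(a) $\mathrm{div}\,J^w=G_{aw}(1_a-1_w)$ and $|J^w_e|\preceq G_{aw}$.*

*(b) $|(t+r_e)J^b_e|\preceq t\,G_{aa}$.*

*(c) $\omega=\sum_w\kappa_wJ^w$, $\ |\omega_e|\preceq1$, $\ G_{ab}=t(1-\lambda)$, and $\lambda\preceq n\varepsilon G_{aa}/t$.*

*(d) If some unit current has $|\theta_e|\preceq1$ and $|r_e\theta_e|\preceq B$ for all $e$, then $G_{aa}\preceq n^2(t+B)$.*

**proof:** Since $0\preceq tc_e\preceq1$, the matrix $Q=I-tM/n$ has small entries. Its row sums, and those of its principal submatrices, are $\preceq1-\varepsilon/n$. By Lemma 3, $M$ and its principal submatrices have inverses with small entries. From $M\mathbf 1=\kappa$ we get

$$\sum_wG_{uw}\kappa_w=1,\tag{2}$$

and hence $G_{uw}\preceq1/\kappa_w$.

Let $G^u$ be the inverse of $M$ with row and column $u$ deleted, padded with zeros. Block inversion gives

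$$G_{yw}=G^u_{yw}+\frac{G_{yu}G_{uw}}{G_{uu}},\qquad \frac{G_{uw}}{G_{uu}}=\sum_vc_{uv}G^u_{vw}\quad(w\ne u).\tag{3}$$

The deleted matrix has row sums $c_{uv}+\kappa_v$, where $c_{uv}=0$ for nonadjacent vertices. So $\sum_v(c_{uv}+\kappa_v)G^u_{vw}=1$ for $w\ne u$, and $G_{uw}\preceq G_{uu}$ follows.

(a) Let $g(u)=G_{uw}$. Then

$$\mathrm{div}\,J^w=g\,L\varphi-\varphi\,Lg=g\,M\varphi-\varphi\,Mg=G_{aw}(1_a-1_w).$$

Using (3) three times,

$$J^w_{uv}=c_{uv}\big(G_{au}G^u_{vw}-G^u_{av}G_{uw}\big)\preceq G_{au}\,c_{uv}G^u_{vw}\preceq\frac{G_{au}G_{uw}}{G_{uu}}\preceq G_{aw}.$$

Exchanging $u$ and $v$ gives the same bound for $-J^w_{uv}$.

(b) Each of $G_{au}G_{vb}$ and $G_{av}G_{ub}$ is small and $\preceq t\,G_{aa}$.

(c) The first and third claims follow from (2). The second follows from the first, (a) and (2). The fourth follows from $G_{aw}\preceq G_{aa}$.

(d) By (1),

$$G_{aa}-G_{ab}=\sum_e(t\theta_e+r_e\theta_e)\,\omega_e\preceq m(t+B).$$

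Also $G_{ab}\preceq t$ and $m+1\le n^2$. □

Next we must choose $t$. It should be somewhat below the effective resistance between $a$ and $b$, which we do not yet know. The following lemma finds this scale by treating all values of $t$ at once, through the coefficients of a polynomial in $t$.

**Lemma 5** *There is a polynomially bounded integer $A=A(n)\geq 1$, and for each $(H,a,b)$ a nonzero small function $\rho(r)$, such that:*

*(a) Some unit current $\eta(r)$ has $|\eta_e|\preceq1$ and $|r_e\eta_e|\preceq A\rho$ for all $e$.*

*(b) If a unit current $\theta(r)$ has $|\theta_e|\preceq1$ and $|r_e\theta_e|\preceq B(r)$ for all $e$, with $B\neq0$, then $\rho\preceq2B$.*

**proof:** Take $\varepsilon=1/(4n^3)$, and put $q=G_{ab}/t^2$ and $\xi=J^b/t^2$. Since $H$ is connected, $q\ne0$. Lemma 4, with $G_{aa}\preceq t/\varepsilon$, gives

$$\mathrm{div}\,\xi=q\,(1_a-1_b),\qquad|\xi_e|\preceq q,\qquad|r_e\xi_e|\preceq1/\varepsilon .$$

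Choose rational product flows of polynomial size for the $4m$ functions $q\pm\xi_e$ and $1/\varepsilon\pm r_e\xi_e$. Let $D(r,t)$ be the product of their denominators. Then $D$, and $D$ times each of these functions, is a simple product flow of polynomial size. So is the coefficient $[t^k]$ of any of these polynomials, because each vertex can record how many edges of weight $t$ have been used.

Let $d_k=[t^k]D$ and $\mathcal K=\{k:d_k\ne0\}$. For $k\in\mathcal K$ define

$$q_k=\frac{[t^k](qD)}{d_k},\qquad \xi^{(k)}=\frac{[t^k](\xi D)}{d_k}.$$

These depend on $r$ alone, and

$$\mathrm{div}\,\xi^{(k)}=q_k(1_a-1_b),\qquad|\xi^{(k)}_e|\preceq q_k,\qquad|r_e\xi^{(k)}_e|\preceq1/\varepsilon.\tag{4}$$

If $k\notin\mathcal K$, both $[t^k](r_e\xi_eD)$ and its negative have nonnegative coefficients, so they vanish. Since $q=\mathrm{div}\,\xi(a)$, also $[t^k](qD)=0$. Thus $q$ is a weighted average of the $q_k$, and we define $\rho$ by

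$$q=\sum_{k\in\mathcal K}\frac{d_kt^k}{D}\,q_k\ \preceq\ \sum_{k\in\mathcal K}q_k=:\frac1\rho .\tag{5}$$

By (4), the current $\eta=\rho\sum_k\xi^{(k)}$ satisfies (a) for any $A\ge|\mathcal K|/\varepsilon$. The number $|\mathcal K|$ is polynomially bounded, uniformly in $(H,a,b)$.

For (b), substitute $t=B$. Lemma 4(d) gives $G_{aa}\preceq2n^2t$, and Lemma 4(c) then gives $\lambda\preceq1/2$. So $q=(1-\lambda)/t\succeq1/(2B)$. By (5), $1/\rho\succeq1/(2B)$, and multiplying by $2B\rho$ finishes the proof. □

With the scale known, we can produce a current that conserves charge exactly and obeys Ohm's law approximately. Put $A'=4n^2A$. It is essential that $A'$ is fixed before the accuracy $\delta$ is chosen.

**Lemma 6** *Let $\delta\in(0,1/8]$ be rational with $1/\delta$ polynomially bounded. There are a unit current $\theta(r)$ and a potential $\varphi(r)$ such that, for all $e$,*

$$|\theta_e|\preceq1,\qquad|r_e\theta_e|\preceq A'\rho,\qquad|r_e\theta_e-\nabla\varphi_e|\preceq\delta(\rho+r_e),$$

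*and $\varphi(a)-\varphi(b)\succeq\rho/8$.*

**proof:** Use the damped network with $\varepsilon=\delta^2/(4n^3A)$ and $t=\delta\rho$. Lemma 4(d), applied to $\eta$, gives $G_{aa}\preceq2n^2A\rho$. By Lemma 4(c), $\lambda\preceq\delta/2$ and $G_{ab}\succeq t/2$.

Let $\theta=J^b/G_{ab}$. By Lemma 4(a) this is a unit current with $|\theta_e|\preceq1$. By Lemma 4(b),

$$|r_e\theta_e|\preceq2G_{aa}\preceq A'\rho.\tag{6}$$

Next, $\omega=(1-\lambda)\theta+\sum_{w\ne b}\kappa_wJ^w$, so $|\theta_e-\omega_e|\preceq2\lambda\preceq\delta$. The third bound now follows from

$$r_e\theta_e-\nabla\varphi_e=r_e(\theta_e-\omega_e)-t\,\omega_e .$$

Finally, Lemma 5(b) and the first bound in (6) give $\rho\preceq4G_{aa}$. Hence

$$\varphi(a)-\varphi(b)=G_{aa}-G_{ab}\succeq\rho/4-\delta\rho\succeq\rho/8 .$$

□

**Theorem 1 (Main Result)** *There is an absolute constant $c$ such that, for every connected simple undirected graph $H$ with $n\ge2$ vertices, $T_H$ is the value of a rational product flow of size at most $n^c$.*

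**proof:** Since $T_H(x)=T^*(1/x)\prod_ex_e$, it suffices to show that

$$T^*(r)=\sum_\tau\prod_{e\notin\tau}r_e$$

is small. Fix a spanning tree and list the remaining edges as $e_1,\dots,e_\mu$. We may assume $\mu\ge1$. Let $H_j$ consist of the tree together with $e_1,\dots,e_j$. Set

$$C=16n^2A',\qquad\delta=(8\mu C)^{-2}.$$

Apply Lemma 6 to $H_{j-1}$, with $a_j,b_j$ the ends of $e_j$, obtaining $\theta^j$, $\varphi^j$ and $\rho_j$. Close $\theta^j$ into a circulation $z^j$ by sending one unit along $e_j$ from $b_j$ to $a_j$. Define the Gram matrix

$$\Gamma_{ij}=\sum_er_e\,z^i_e\,z^j_e .$$

A circulation is determined by its values on $e_1,\dots,e_\mu$. The circulation $z^j$ carries one unit on $e_j$ and nothing on later edges. So the matrix with columns $z^j$ is the fundamental cycle matrix times a unit triangular matrix. The maximal minors of the fundamental cycle matrix are $\pm1$ on complements of spanning trees and zero otherwise [1]. By the Cauchy-Binet formula,

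$$\det\Gamma=T^*(r).\tag{7}$$

We now bound the entries of $\Gamma$. Let $g_j=r_{e_j}+\rho_j$. For all $e$ we have $|z^j_e|\preceq1$ and $|r_ez^j_e|\preceq A'g_j$. Therefore

$$|\Gamma_{ij}|\preceq\tfrac{C}{16}\,g_i\qquad\text{and}\qquad|\Gamma_{ij}|\preceq\tfrac{C}{16}\,g_j .\tag{8}$$

For $e\in H_{j-1}$ write

$$r_e\theta^j_e=\nabla\varphi^j_e+(\rho_j+r_e)\,y^j_e,\qquad |y^j_e|\preceq\delta .$$

If $i<j$, then $z^i$ is a circulation in $H_{j-1}$, and by (1) it is orthogonal to $\nabla\varphi^j$. Hence $\Gamma_{ij}=\sum_e(\rho_jz^i_e+r_ez^i_e)\,y^j_e$. By symmetry, for all $i\ne j$,

$$|\Gamma_{ij}|\preceq\tfrac{C}{16}\,\delta\,(g_i+g_j).\tag{9}$$

On the diagonal, (1) and $\delta C\le1/2$ give

$$\begin{aligned}\Gamma_{jj}&=r_{e_j}+\varphi^j(a_j)-\varphi^j(b_j)+\sum_e(\rho_j\theta^j_e+r_e\theta^j_e)\,y^j_e\\&\succeq r_{e_j}+\frac{\rho_j}8-\frac{\delta C}8\rho_j\ \succeq\ \frac{g_j}{16}.\end{aligned}\tag{10}$$

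In particular each $\Gamma_{jj}$ is small and nonzero.

Let $E_{ij}=-\Gamma_{ij}/\Gamma_{ii}$ for $i\ne j$, and $E_{ii}=0$. Then

$$\det\Gamma=\det(I-E)\prod_j\Gamma_{jj}.\tag{11}$$

With $s_{ij}=g_j/g_i$, the bounds (8), (9) and (10) give

$$|E_{ij}|\preceq C,\qquad|E_{ij}|\preceq Cs_{ij},\qquad|E_{ij}|\preceq\delta C(1+s_{ij}).$$

The entries of $E$ need not be close to zero. Rescaling by $\sqrt{g_i}$ would make them so, but square roots are not available. Instead, split $E=E^++E^-$, where

$$E^+_{ij}=\frac{s_{ij}}{1+s_{ij}}E_{ij},\qquad E^-_{ij}=\frac{1}{1+s_{ij}}E_{ij}.$$

This yields two pairs of bounds:

$$|E^+_{ij}|\preceq C,\qquad|E^-_{ij}|\preceq\delta C,\tag{12}$$

$$|E^+_{ij}|\preceq\delta Cs_{ij},\qquad|E^-_{ij}|\preceq Cs_{ij}.\tag{13}$$

For $1\le k\le\mu$, expand $\mathrm{tr}\,E^k$ over closed walks of length $k$, each step using $E^+$ or $E^-$. Let $S_{k,p}$ collect the terms with exactly $p$ steps of type $E^+$. It has $\binom kp\mu^k$ terms. It is also the value of a DAG of polynomial size, whose vertices record the starting index, the current index, and the number of steps of each type.

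Apply Lemma 1(b) to this DAG, once with (12) and once with (13). The $s_{ij}$ multiply to 1 around any closed walk, so

$$|S_{k,p}|\preceq\binom kp(\mu C)^k\delta^{k-p}\qquad\text{and}\qquad|S_{k,p}|\preceq\binom kp(\mu C)^k\delta^{p}.$$

One of the two exponents is at least $k/2$. Using that bound for each $p$ and summing,

$$|\mathrm{tr}\,E^k|\preceq(2\mu C)^k\delta^{k/2}=4^{-k}.$$

By Lemma 2, $\det(I-E)$ is small. The theorem follows from (7), (10) and (11). □

**Corollary 1** *For connected undirected $H$, the polynomial $T_H$ has a subtraction-free circuit of polynomial size and depth $O(\log^2n)$ whose only division is its last gate. It is also the quotient of two monotone formulas of size $n^{O(\log n)}$.*

**proof:** Add a loop of weight 1 at the sink of each DAG. Its value is then an entry of a polynomially bounded power of its weighted adjacency matrix. Repeated squaring computes this entry in depth $O(\log^2n)$. Unfolding the two circuits gives the formulas. □

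**Corollary 2** *The following rational functions of the weights are small.*

*(a) For connected undirected $H$, the probability that a spanning tree drawn with weight $\prod_{e\in\tau}x_e$ contains a given edge set $F_1$ and avoids a given disjoint edge set $F_0$.*

*(b) The effective resistance between two vertices of such a graph.*

*(c) The determinant of $\Delta-X+Y$. Here $X,Y$ are symmetric $n\times n$ matrices of variables with zero diagonal, and $\Delta$ is diagonal with $\Delta_{ii}=\kappa_i+\sum_j(X_{ij}+Y_{ij})$ for further variables $\kappa_i$.*

**proof:** Theorem 1 extends to graphs with parallel edges by adding their variables, and loops may be dropped.

The probability in (a) is either zero or $\big(\prod_{e\in F_1}x_e\big)T_{H'}/T_H$, where $H'$ results from contracting $F_1$ and deleting $F_0$.

The resistance in (b) is $T_{H'}/T_H$, where $H'$ results from identifying the two vertices [13].

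For (c) we use Gremban's double cover [6]:

$$\det\begin{pmatrix}\Delta-X&-Y\\-Y&\Delta-X\end{pmatrix}=\det(\Delta-X-Y)\,\det(\Delta-X+Y).$$

The matrix on the left and $\Delta-X-Y$ are Laplacians of connected graphs with one vertex removed. By the matrix-tree theorem their determinants are spanning tree polynomials, and their quotient is small. □

Every strictly diagonally dominant symmetric matrix with positive diagonal has the form in (c), with positive values of the variables.

## 3 Discussion

The second graph of a rational product flow can thus do more than normalize. The polynomial $T_{K_n}$ has no monotone circuit of size below $2^{\Omega(\sqrt n)}$. Yet after multiplication by a suitable easy polynomial of polynomial degree, it can be evaluated by a single forward pass over a DAG of polynomial size. The depth $O(\log^2n)$ in Corollary 1 is the same as Csanky's method [3] achieves for general determinants with subtraction allowed.

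By Corollary 2(a), the conditional likelihood of a partially labeled undirected tree model is a rational product flow of polynomial size. The decomposition theorem of [15] applies to it as stated, with $\gamma$ values supplied by forward and backward passes. We do not suggest this as a training method. The exponent $c$ is large, we have not tried to reduce it, and the matrix-tree theorem gives the edge marginals much more cheaply. The result concerns what the framework can express.

Three questions remain open. The first is whether the directed spanning tree polynomial has a rational product flow of polynomial size. Lemmas 1 to 3 do not use symmetry, but the currents of Lemma 4 and the Gram determinant do. The second concerns the probability that a reversible walk reaches one vertex before another. It involves a non-principal minor, which Corollary 2 does not cover. The third is whether the two graphs in Theorem 1 can be made series-parallel while keeping polynomial size. Corollary 1 gives size $n^{O(\log n)}$ in that case.
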